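# Sharp Limits on Computing Cramér–Rao Bounds from Simulated Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—The recursion of Hero and Fessler approaches a submatrix of the Cramér–Rao (CR) bound from below, given a splitting matrix that dominates the $n\times n$ Fisher information. We determine how far this recursion, or any other method, can get when the Fisher information is accessible only through $N$ independent Gaussian score vectors. Let the submatrix have fixed size, and let the root convergence factor of the recursion be at most $\rho<1$. For fixed $\rho$ and $k$, and $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$, the minimax relative error tends to $1/T_{k+1}(2/\rho-1)$, where $T_{k+1}$ is a Chebyshev polynomial. For fixed $\rho$ and $N/n\to q_*\in(0,1)$, it is $N^{-\omega/2+o(1)}$, where $\omega<1$ is a harmonic measure in a slit disc. For one parameter of interest, a fixed accuracy is attainable with $o(n)$ scores if and only if $1/(1-\rho)=o(\ln^2n)$. In the first regime we also identify the largest valid matrix lower bound, for randomly oriented models in which a constant fraction of the directions have no missing information.

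**Index Terms**—Estimator covariance bounds, nuisance parameters, Monte Carlo methods, minimax lower bounds, harmonic measure.

## I. INTRODUCTION

The CR bound for $p$ parameters of interest is a $p\times p$ block $B$ of the inverse of an $n\times n$ Fisher information matrix $F_Y$. Hero and Fessler [1] showed how to avoid the inversion. Given an easily inverted matrix $F\ge F_Y$, such as a complete-data Fisher matrix, they generate lower bounds $B^{(1)}\le B^{(2)}\le\cdots$ that converge to $B$. Faster iterations followed [2], [3], and the number of exact matrix–vector products needed to solve a positive definite system is now known up to constants [4].

It is noted in [1, Sec. III-B] that $F_Y$ may be unavailable, in which case the iteration matrix must be obtained as an expectation over the data. A natural recourse is to simulate $N$ data sets and compute their scores. For $N<n$ the empirical Fisher matrix is singular. Each iterate of the recursion, however, is a polynomial in $F_Y$ and can be estimated without bias. We ask how much of the CR bound can be reached in this way, and whether another method could reach more.

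For Gaussian scores we give three answers. Theorem 1 shows that the minimax error is a staircase, which drops when one more iterate becomes estimable. Its constants do not depend on the step or on the convergence factor. Theorem 2 gives the exact polynomial rate when $N$ is a fixed fraction of $n$, and this rate is always slower than $N^{-1/2}$. Theorem 3 retains the requirement in [1] that the output be a valid lower bound. On each step of the staircase, and for the class of models described above, the best such bound is an explicit function of the estimable iterates.

The closest earlier work concerns regression, since for $p=1$ the number $1/B$ is a residual variance. Eldan [5] showed that order $n$ samples are needed for an entry of an inverse covariance matrix when the conditioning is unrestricted. Verzelen and Gassiat [6] showed that for each $a<1$, consistent estimation from $n^a$ samples fails on a class with sufficiently large bounded condition number. Kong and Valiant [7] combined unbiased moment estimates with polynomial approximation. They obtained an error exponentially small in $k/\sqrt\kappa$, where $\kappa$ is the condition number, from $\mathrm{poly}(k)\,n^{1-1/k}$ samples. For fixed $k$, the sufficiency half of Theorem 1 is essentially theirs. We know of no earlier determination of the exact error, the exponent in the proportional regime, or the $\ln^2n$ threshold.

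Our lower bounds use a low-rank Gaussian prior weighted by a power of a determinant. As we recall it, this device and its combination with moment matching already appear in the proof in [6]. We add a centering term that makes the calculation sharp for every ratio $N/n<1$. The duality between moment matching and polynomial approximation is standard [8]. Exponents arising from analytic continuation occur in [9], [10].

## II. THE CR BOUND AND A MONTE CARLO RECURSION

### A. Background and General Assumptions

A known matrix $F$ satisfies $F\ge F_Y>0$. We observe independent scores $s_1,\dots,s_N\sim\mathcal N(0,F_Y)$, $N\ge1$, which form the rows of a matrix $S$. A block triangular change of parameters makes $F=I$ and acts on the $p\times p$ bounds by congruence, so we assume $F=I$. Let $E$ consist of the first $p$ columns of $I$, and put

$$A=I-F_Y,\qquad B=E^T(I-A)^{-1}E,\qquad C_j=E^TA^jE .$$

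The iterates of [1] are $B^{(j)}=C_0+\cdots+C_{j-1}$, and the root convergence factor is $\|A\|$.

For $0<\rho<1$, let $\varepsilon^*(n,N,\rho)$ be the infimum of those $\varepsilon$ for which some estimator satisfies

$$\Pr\{(1-\varepsilon)B\le\hat B\le(1+\varepsilon)B\}\ge2/3\quad\text{whenever }0\le A\le\rho I .$$

Computation is unrestricted. Since $B\ge I$, an error $\tau$ in operator norm is a relative error of at most $\tau$. We write TV for total variation distance, $a\ll b$ for $a/b\to0$, and $\psi(x)=x-\ln(1+x)$.

We use three standard facts.

* **(F1)** For a standard Gaussian $N\times m$ matrix with $N\le m$, each of the events $\sigma_{\max}>\sqrt m+\sqrt N+x$ and $\sigma_{\min}<\sqrt m-\sqrt N-x$ has probability at most $e^{-x^2/2}$ [12, Th. II.13].
* **(F2)** A standard $r\times r$ Wishart matrix with $m$ degrees of freedom has a triangular factor with independent entries. The off-diagonal entries are standard normal, and the squared diagonal entries are $\chi^2_{m-i}$, $0\le i<r$ [13, Th. 3.2.14].
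* **(F3)** If $N\ge n$, then $[E^T(S^TS)^{-1}E]^{-1}$ is Wishart with scale $B^{-1}$ and $N-n+p$ degrees of freedom [13, Th. 3.2.11].

### B. A Monte Carlo Version of the Recursion

Let $\hat C_0=I$. Let $\hat C_j$ be the average of

$$E^T(I-s_{i_1}s_{i_1}^T)\cdots(I-s_{i_j}s_{i_j}^T)E$$

over all ordered tuples of distinct indices. This amounts to running the recursion with a fresh score at each iteration and averaging over the choices. For a real polynomial $h(x)=\sum h_jx^j$, put $\hat h=\sum h_j\hat C_j$.

**Lemma 1:** Suppose that $\deg h\le k$, $k^4\le n$, and $k^2\le N<n$. Let $R=\sqrt{n/N}$. Then $\hat h$ has mean $E^Th(A)E$, and

$$\big(\mathbb E\|\hat h-E^Th(A)E\|_F^2\big)^{1/2}\le\frac{6pk}{\sqrt n-\sqrt N}\max_{|\zeta|=R}|h(\zeta)| .\tag{1}$$

*Proof:* Write $s_i=F_Y^{1/2}g_i$ and $W_i=g_ig_i^T-I$. Expand the products using $I-s_is_i^T=A-F_Y^{1/2}W_iF_Y^{1/2}$. The terms without any $W_i$ give the mean. Those with exactly $c\ge1$ such factors sum to

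$$\frac{(-1)^c}{2\pi \mathrm i}\oint_{|\zeta|=R}h(\zeta)Y_c(\zeta)\,d\zeta ,$$

where, with $G=(\zeta I-A)^{-1}$ and $Q=F_YG$, the matrix $Y_c$ is the average over distinct indices of

$$E^TGF_Y^{1/2}\,W_{i_1}QW_{i_2}\cdots QW_{i_c}\,F_Y^{1/2}GE .$$

For $0\le x\le1$ we have $|\zeta-x|\ge R-x\ge R(1-x)$. Hence

$$\|Q\|\le1/R,\qquad \|F_Y^{1/2}G\|^2\le1/[R(R-1)] .$$

Consider the second absolute moment of an entry of $Y_c$. Two products are uncorrelated unless they use the same set of indices. Moreover,

$$\mathbb EW_{ab}W_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'} .$$

We must therefore sum over the $2^cc!$ oriented matchings between the $W$ factors of one product and those of a conjugate copy. Each matching contracts the remaining factors into two open strands and some closed loops. A loop is a trace, and costs a factor of at most $n$ beyond the product of the operator norms.

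Every loop contains one of the $c-1$ factors $Q$ of the first copy. Call such a factor *unbroken* if it forms a loop with a single factor of the second copy. If $\beta$ factors are broken, there are at most $c-1-\beta/2$ loops. Across an unbroken factor, the oriented image of one $W$ determines that of the next. So at most $\binom{c-1}{\beta}(2c)^{\beta+1}$ matchings have $\beta$ broken factors, and

$$\sum_{\text{matchings}}n^{\#\text{loops}}\le2c\,n^{c-1}(1+2c/\sqrt n)^{c-1}\le15c\,n^{c-1}.$$

There are at least $N^c/2$ index tuples, since $c^2\le N$. The second moment of the entry is thus at most $30c/[NR^2(R-1)^2]$. Apply Minkowski's inequality to the contour integral. Terms with different $c$ are uncorrelated, and summing over $c\le k$ and the $p^2$ entries gives (1). ∎

## III. STATISTICAL CHOICE OF LEAST FAVORABLE MODELS

### A. Incomplete-Data Formulation

Every matrix $0<F_Y\le I$ arises from a complete-data–incomplete-data problem. Let $Y$ have density $1+\tanh(\theta^Ty)$ relative to $\mathcal N(0,F_Y)$. Let an independent $Y'$ have the same density relative to $\mathcal N(0,A)$, and take $X=(Y,Y')$. At $\theta=0$ the score of $Y$ is $Y$ itself, and $F_X=I$.

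In this model every likelihood ratio of $Y$ is a known function of the score. Our lower bounds therefore also cover methods that use Hessians or higher derivatives of the log-likelihood of data simulated at $\theta=0$.

### B. A Prior on Fisher Matrices

Designate the last $m$ coordinates as *hidden*, and split $S=[S_0,S_1]$ accordingly. In this section $q=N/m\le q_0$ for a fixed $q_0<1$, $1\le r\le\sqrt m$, and $m$ is sufficiently large in terms of $q_0$.

A *core* is a symmetric matrix

$$\Gamma=\begin{bmatrix}\Gamma_0&b^T\\ b&D\end{bmatrix},\qquad0\le\Gamma<I,$$

with diagonal blocks of orders $n-m$ and $r$. Put $K=(I-\Gamma)^{-1}-I\ge0$. For $U\in\mathbb R^{m\times r}$, define

$$V=\operatorname{diag}(I_{n-m},U),\qquad F_Y^{-1}=\Omega(U)=I+VKV^T .\tag{2}$$

Then $F_Y\le I$, and the leading block of $F_Y^{-1}$ equals that of $(I-\Gamma)^{-1}$. If $U^TU=I$, then $A=V\Gamma V^T$.

Draw $U$ with density proportional to

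$$\det\Omega(U)^{-N/2}\exp\{-\tfrac12\operatorname{tr}[U(mI-ND)U^T]\},\tag{3}$$

and let $\mathbb P_\Gamma$ be the resulting law of $S$. The term $ND$ is the centering mentioned in the Introduction.

**Lemma 2:** Under (3), for $0<\delta\le1$,

$$\Pr\{\|U^TU-I\|>\delta\}\le Cr^2/(m\delta^2),$$

where $C$ depends only on $q_0$.

*Proof:* Let $\Xi=U^TU-I$ and $\Phi=\operatorname{tr}\psi(\Xi)$. Since $(I+K)^{-1}K=\Gamma$,

$$\det\Omega(U)=\det(I+K)\det(I+D\Xi).$$

Let $\mathbb E_0$ refer to independent $\mathcal N(0,1/m)$ entries of $U$. Relative to that law, (3) has density proportional to

$$\exp\{\tfrac N2\operatorname{tr}\psi(D^{1/2}\Xi D^{1/2})\}.$$

This expression lies between $1$ and $e^{N\Phi/2}$. Indeed, the eigenvalues of $D^{1/2}\Xi D^{1/2}$ are obtained from those of $\Xi$ by a doubly substochastic matrix, and $\psi$ is nonnegative and convex with $\psi(0)=0$. With $\vartheta=(1+q_0)/2$ it follows that

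$$\mathbb Ee^{(\vartheta-q_0)m\Phi/2}\le\mathbb E_0e^{\vartheta m\Phi/2}.\tag{4}$$

By (F2), under $\mathbb E_0$ the variable $m\Phi$ is a sum of independent terms: $r(r-1)/2$ squared normals, and $m\psi(\chi^2_{m-i}/m-1)$ for $0\le i<r$. Each squared normal contributes a factor $(1-\vartheta)^{-1/2}$ to (4). The term indexed by $i$ contributes $J_i((1-\vartheta)m/2)/J_i(m/2)$, where

$$J_i(a)=\int_0^\infty\xi^{a-i/2-1}e^{-a(\xi-1)}\,d\xi .$$

Since $i^2\le m$, Stirling's formula gives $J_i(a)\asymp a^{-1/2}$ at both arguments. Thus (4) is at most $e^{Cr^2}$, and Jensen's inequality gives $\mathbb E\Phi=O(r^2/m)$. Now use $\psi(x)\ge\min(x^2,1)/4$ and Markov's inequality. ∎

Let $t_1,\dots,t_N$ be the eigenvalues of $S_1S_1^T/m$. For $\sqrt q\le u<1$, put

$$\pi_u=\mathbb P_\Gamma\{\max_i|t_i-1-q|>u+q/u\}.$$

Given $U$, the covariance of a row of $S_1$ lies between a projector of rank $m-r$ and $I$. By (F1), all $\sqrt{t_i}$ are within $\sqrt q+(1+x)/\sqrt m$ of $1$, except with probability $2e^{-x^2/2}$. The choices $x=3\sqrt N$ and $x=m^{1/4}$ give, uniformly in the core,

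$$\pi_u\le2e^{-4N}\quad\text{if }q\le10^{-3}\text{ and }u=12\sqrt q,\tag{5}$$

$$\pi_u\to0\quad\text{if }m\to\infty,\ q\to q_*>0,\text{ and }u\in(\sqrt{q_*},1)\text{ is fixed}.\tag{6}$$

### C. A Comparison Inequality

**Lemma 3:** Let $\Gamma,\Gamma'$ be cores with the same block sizes and the same leading block $\Gamma_0$. Put $J=I-\Gamma_0$ and

$$d_j=\|J^{-1/2}(b^TD^jb-b'^TD'^jb')J^{-1/2}\| .$$

Let $v$ be the total variation distance between the two laws of $S_1$. Then $v=0$ if $D=D'$, and in general

$$\mathrm{TV}(\mathbb P_\Gamma,\mathbb P_{\Gamma'})\le v+\pi_u+\Delta_u,\qquad
\Delta_u=\frac{8\sqrt{rN}}{(1-u)^2}\sum_{j\ge0}(j+1)u^{j+1}d_j .\tag{7}$$

If $\Gamma^j$ and $\Gamma'^j$ have the same leading block for all $j\le k$, then

$$\Delta_u\le8k\sqrt{rN}\,u^k(1-u)^{-4}.\tag{8}$$

*Proof:* Take a singular value decomposition $S_1=\sum_i\sqrt{mt_i}\,a_iv_i^T$. Put $y_i=S_0^Ta_i$ and $z_i=\sqrt{mt_i}\,U^Tv_i$. The determinant in (3) cancels the normalizing constant of the likelihood. After integrating out the components of $U$ orthogonal to the $v_i$, the joint density of $S_1$ and the vectors $w_i=(y_i,z_i)$ is proportional to

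$$e^{-\|S_1\|_F^2/2}\prod_it_i^{-r/2}e^{-w_i^TQ_{t_i}w_i/2},\qquad Q_t=K+\operatorname{diag}\big(I,(I-qD)/t\big).$$

Write $Q_t=(I-\Gamma)^{-1}+\operatorname{diag}(0,\Lambda_t)$, where $\Lambda_t=(I-qD)/t-I$. Then

$$\det Q_t=\det(I+K)\det(I+(I-D)\Lambda_t),$$

so the law of $S_1$ depends on the core only through $D$.

Given $S_1$, the $y_i$ determine $S_0$ and are independent centered Gaussian vectors. By the Woodbury identity their covariances are $\Psi(t_i)$, where

$$\Psi(t)=J-b^Tf_t(D)b,\qquad f_t(x)=\frac{1-t-qx}{1+(t-1-q)x+qx^2}.\tag{9}$$

Suppose that $|t-1-q|\le u+q/u$. Factor the denominator as $(1-\alpha x)(1-\alpha'x)$. Then $\alpha\alpha'=q$ and $|\alpha+\alpha'|\le u+q/u$, which forces $|\alpha|,|\alpha'|\le u$. Since $|1-t|\le3u$ and $q\le u^2$, the coefficient of $x^j$ in $f_t$ has modulus at most $4(j+1)u^{j+1}$.

Also $t\ge(1-u)(1-q/u)\ge(1-u)^2$. This gives $Q_t\le(1-u)^{-2}(I+K)$, and hence $\Psi(t)\ge(1-u)^2J$. Therefore

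$$\|\Psi^{-1/2}\Psi'\Psi^{-1/2}-I\|\le\xi:=4(1-u)^{-2}\sum_j(j+1)u^{j+1}d_j .$$

The matrix on the left has rank at most $2r$. The Kullback–Leibler divergence between the two Gaussian laws is half the sum of $\psi$ over its eigenvalues. If $\xi\le1/2$, this is at most $r\xi^2$. Summing over $i$ and using Pinsker's inequality bounds the conditional total variation by $2\sqrt{rN}\,\xi$. That bound is trivial for $\xi>1/2$. This proves (7).

Finally, $(I-\Gamma)^2\le I-\Gamma$ gives $b^Tb\le J$, so $d_j\le1$. The inverse of the leading block of $(I-\alpha\Gamma)^{-1}$ is

$$I-\alpha\Gamma_0-\sum_{j\ge0}\alpha^{j+2}b^TD^jb .\tag{10}$$

Agreement of the leading blocks through order $k$ therefore gives $d_j=0$ for $j\le k-2$. Summing the remaining terms gives (8). ∎

For one parameter of interest it is convenient to work with measures. A finitely supported probability measure $\nu$ on $[0,1)$ defines a core with $n-m=1$. Take the diagonal matrix of its atoms, and express it in an orthonormal basis whose first vector lists the square roots of the weights. The leading entry of $\Gamma^j$ is then $\int x^jd\nu$. Define $\rho_n<\rho$ by

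$$\frac{\rho_n}{1-\rho_n}=\frac1{1+n^{-1/3}}\cdot\frac\rho{1-\rho}.$$

**Lemma 4:** Let $\nu_+,\nu_-$ be probability measures on $[0,\rho_n]$ with the same mean. Suppose their numbers of atoms add up to $r+2\le\ln^2n$. Put $B_\pm=\int(1-x)^{-1}d\nu_\pm$, and compute the $d_j$ from their cores. Suppose that $\Delta_u\le1/5$, with $u$ as in (5) or (6). Then, for large $n$,

$$\varepsilon^*(n,N,\rho)\ge\frac{|B_+-B_-|}{B_++B_-}.$$

In case (5), the required size of $n$ is absolute.

*Proof:* Append $D_-$ to the first core and $D_+$ to the second as uncoupled blocks. After reordering, both have hidden block $D_+\oplus D_-$, of order $r$. The $d_j$ are unchanged. By Lemma 3, the two laws of $S$ are within $1/4$ in total variation.

By (2), the first diagonal entry of the CR bound is exactly $B_+$ or $B_-$, and

$$\|\Omega(U)\|\le1+\frac{\rho_n}{1-\rho_n}\max(1,\|U\|^2).$$

Lemma 2 with $\delta=n^{-1/3}$ shows that $A\le\rho I$ with prior probability at least $0.99$. For $\varepsilon$ below the stated value, the intervals $[(1-\varepsilon)B_\pm,(1+\varepsilon)B_\pm]$ are disjoint. An estimator of accuracy $\varepsilon$ would force the total variation to be at least $1/3-0.02>1/4$. ∎

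## IV. LIMITS OF MONTE CARLO CR BOUND ALGORITHMS

### A. The Staircase

Put $\varepsilon_k(\rho)=1/T_{k+1}(2/\rho-1)$.

**Theorem 1:** There are absolute constants $c,C,n_0>0$ such that, for Gaussian scores and all $k\ge1$, $0<\rho<1$, and $0<\tau\le1$:

a) If $N\ge Cp^2\tau^{-2}n^{1-1/k}$, then $\varepsilon^*(n,N,\rho)\le\varepsilon_k(\rho)+\tau$.

b) If $n\ge n_0$ and $N\le c\,n^{1-1/(k+1)}$, then $\varepsilon^*(n,N,\rho)\ge(1-n^{-1/4})\,\varepsilon_k(\rho)$.

*Proof:* Define

$$\gamma(x)=\varepsilon_k(\rho)T_{k+1}(2x/\rho-1)=\sum_j\gamma_jx^j,\qquad h(x)=\frac{1-\gamma(x)}{1-x}.\tag{11}$$

Since $\gamma(1)=1$, the function $h$ is a polynomial of degree $k$. The matrix $E^Th(A)E=\sum_j\gamma_jB^{(j)}$ lies between $(1-\varepsilon_k)B$ and $(1+\varepsilon_k)B$.

a) The zeros of $\gamma$ are $\rho\xi_i$, where $0<\xi_i<1$ and $\prod(1-\xi_i)=2^{-2k-1}$. Hence

$$\sum_j|\gamma_j|\le\prod_i\frac{1+\rho\xi_i}{1-\rho\xi_i}\le4\cdot8^k,$$

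and $|h|\le8^{k+1}R^k$ on any circle $|\zeta|=R\ge2$. Let $N_1=\lceil C'p^2\tau^{-2}n^{1-1/k}\rceil$ for a large constant $C'$, and choose $C$ so that $N\ge5N_1$.

If $N_1\le n/4$, then $n^{1/k}\ge16$, so $k^4\le n$ and $k^2\le N_1$. Apply Lemma 1 with $N_1$ scores. The root mean square deviation of $\hat h$ is at most

$$96pk\,8^k(n^{k-1}/N_1^k)^{1/2}\le\tau/2 .$$

Chebyshev's inequality finishes this case.

If $N_1>n/4$, then $N-n\ge C'p^2\tau^{-2}$. By (F3) and (F1), the estimator $(N-n+p)E^T(S^TS)^{-1}E$ has relative error at most $\tau$ with probability at least $2/3$.

b) We may assume $k\le\lceil\ln n\rceil$. Replacing a larger $k$ by this value increases $\varepsilon_k$ and changes $n^{1-1/(k+1)}$ by a factor of at most $e$.

Use (11) with $\rho_n$ in place of $\rho$, and write $\varepsilon=\varepsilon_k(\rho_n)$. There are points $x_0>\cdots>x_{k+1}$ in $[0,\rho_n]$ with $\gamma(x_i)=(-1)^i\varepsilon$. The weights $1/\prod_{j\ne i}(x_i-x_j)$ have signs $(-1)^i$ and annihilate polynomials of degree at most $k$. Normalize their positive and negative parts to probability measures $\nu_\pm$. These have the same first $k$ moments. Integrating $h$ against both gives

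$$(1-\varepsilon)B_+=(1+\varepsilon)B_- .\tag{12}$$

Here $r=k$ and $m=n-1$. With $u=12\sqrt q$ we have $Nu^{2k}\le c(288c)^k$. For small $c$, (8) gives $\Delta_u\le1/5$ for every $k$. Lemma 4 and (12) yield $\varepsilon^*\ge\varepsilon_k(\rho_n)$.

The polynomial $T_{k+1}(1+y)$ has positive coefficients. Therefore

$$\varepsilon_k(\rho_n)\ge(1+n^{-1/3})^{-k-1}\varepsilon_k(\rho)\ge(1-n^{-1/4})\varepsilon_k(\rho)$$

for large $n$. ∎

Let $N^*$ be the least $N$ with $\varepsilon^*(n,N,\rho)\le\varepsilon$. The following consequence is immediate.

**Corollary 1:** Fix $p,k,\rho$. If $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$, then $\varepsilon^*\to\varepsilon_k(\rho)$. If $k\ge2$ and $\varepsilon_k(\rho)<\varepsilon<\varepsilon_{k-1}(\rho)$ is fixed, then $N^*=\Theta(n^{1-1/k})$.

**Corollary 2:** Fix $p=1$ and $0<\varepsilon<1$, and let $\kappa=1/(1-\rho)$ depend on $n$. Then $N^*=o(n)$ if and only if $\kappa=o(\ln^2n)$. If $\kappa/\ln^2n\to\infty$, then $N^*/n\to1$.

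*Proof:* We have

$$\frac1{\varepsilon_k(\rho)}=\cosh\Big[(k+1)\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big].$$

If $\kappa=o(\ln^2n)$, apply Theorem 1a) with $\tau=\varepsilon/2$ and $k$ a large multiple of $\sqrt\kappa$. If $\kappa/\ln^2n$ stays bounded away from zero along a subsequence, apply Theorem 1b) there with $k$ a small multiple of $\sqrt\kappa$. This proves the equivalence.

Now let $\kappa/\ln^2n\to\infty$ and $N=\lfloor q_*n\rfloor$, with $0<q_*<1$. Fix $u\in(\sqrt{q_*},1)$, and use the measures in (12) with $k=\lceil\ln n/\ln(1/u)\rceil$. Then (8) tends to zero, so Lemma 4 gives $\varepsilon^*\ge\varepsilon_k(\rho_n)\to1$. Hence $\liminf N^*/n\ge1$. By (F3), $N^*\le n+O(\varepsilon^{-2})$. ∎

### B. A Fixed Number of Scores per Parameter

Fix $\rho,q_*\in(0,1)$, and put $R=q_*^{-1/2}$. On the slit disc

$$\mathcal D=\{|\zeta|<R\}\setminus[0,\rho],$$

consider the harmonic function that equals $0$ on the slit and $1$ on the circle. Let $\omega$ be its value at $\zeta=1$. This point is interior, so $0<\omega<1$.

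**Theorem 2:** For Gaussian scores, fixed $p$ and $\rho$, and $N/n\to q_*\in(0,1)$,

$$\varepsilon^*(n,N,\rho)=N^{-\omega/2+o(1)} .$$

*Proof:* Let $\varphi$ map $\mathcal D$ conformally onto an annulus $1<|w|<M$, with the slit corresponding to the inner circle and $\varphi(1)>0$. Then $\varphi(1)=M^\omega$. By uniqueness, $\varphi$ commutes with complex conjugation.

The function $\chi=(\varphi+\varphi^{-1})/2$ maps the upper half-disc conformally onto half of an ellipse with foci $\pm1$. By reflection it extends to a conformal map of the whole disc onto the ellipse, carrying $[0,\rho]$ onto $[-1,1]$. Thus

$$Z=T_l\circ\chi=(\varphi^l+\varphi^{-l})/2$$

is analytic in the disc. It satisfies $|Z|\le M^l$ there, $|Z|\le1$ on $[0,\rho]$, and $Z(1)\ge M^{\omega l}/2$.

*Upper bound.* Take the least $l$ with $M^l\ge\sqrt N$, and put

$$h_\infty(\zeta)=\frac{1-Z(\zeta)/Z(1)}{1-\zeta}.$$

On $[0,\rho]$ this approximates $1/(1-x)$ with relative error at most $2N^{-\omega/2}$. By the maximum principle it is $O(N^{(1-\omega)/2})$ in the disc, so its $j$th Taylor coefficient is $O(N^{(1-\omega)/2}R^{-j})$.

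Let $h$ be its Taylor polynomial of degree $k=\lceil\ln N/\ln R\rceil$. The truncation error on $[0,\rho]$ is $O(N^{-1/2})$. Since $k=O(\ln N)$ and $\sqrt{n/N}\to R$, we have $|h|\le N^{(1-\omega)/2+o(1)}$ on $|\zeta|=\sqrt{n/N}$. Lemma 1 now gives the upper bound.

*Lower bound.* Fix $0<\eta<1-\omega$. Choose $R'\in(1,R)$ so that $|\varphi|\ge M^{1-\eta}$ on $|\zeta|=R'$. Take the least $l$ for which

$$\delta:=M^{-(1-\eta)l}\le N^{-1/2-\eta}.$$

Then $1/Z=O(\delta)$ on that circle.

The function $Z$ has $l$ simple zeros $x_i$, all in $[0,\rho]$. Since $|T_l'|\ge l$ at the zeros of $T_l$, and $\chi'$ does not vanish, $\sum_i1/|Z'(x_i)|=O(1)$. Put $\lambda=\rho_n/\rho$, which tends to $1$. Let $\nu$ be the signed measure with mass $1/Z'(x_i)$ at $\lambda x_i$. The residue theorem on $|\zeta|=R'$ gives, uniformly in $j\ge0$,

$$\int x^jd\nu=O(\delta R'^j),\qquad\int\frac{d\nu}{1-x}=\frac1{\lambda Z(1/\lambda)}+O(\delta)=M^{-(\omega+o(1))l}.\tag{13}$$

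Add masses of size $O(\delta)$ at $0$ and $\rho_n$ so that the total mass and the first moment vanish. Multiply by a constant so that the total variation is at most $1$. Complete the positive and negative parts to probability measures $\nu_\pm$ by adding equal masses at $0$. These have equal means and $O(\ln N)$ atoms. By (13), their $j$th moments differ by $O(\delta R'^j)$, and $B_+-B_-=M^{-(\omega+o(1))l}$.

Choose $\sqrt{q_*}<u<u'<1/R'$, and put $g_\pm(\alpha)=\int(1-\alpha x)^{-1}d\nu_\pm$. For $|\alpha|\le u'$ we have $\operatorname{Re}g_\pm\ge1/2$ and $g_+-g_-=O(\delta)$. Hence $1/g_+-1/g_-=O(\delta)$. By (10) and Cauchy's inequality, $d_j=O(\delta u'^{-j})$. It follows that

$$\Delta_u=O(\delta\sqrt{N\ln N})\to0 .$$

Since $B_\pm\le1/(1-\rho)$, Lemma 4 gives

$$\varepsilon^*\ge N^{-\omega(1/2+\eta)/(1-\eta)-o(1)} .$$

Let $\eta\downarrow0$. ∎

### C. The Largest Valid Lower Bound

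The recursion of [1] gives lower bounds without knowledge of $\rho$. Accordingly, call a sequence of symmetric matrix statistics $\hat L$ *valid* if $\Pr\{\hat L\le B\}\to1$ uniformly over $0<F_Y\le I$.

Write $k=2l-1+\sigma$ with $\sigma\in\{0,1\}$. Form the block column $G=(C_{\sigma+i})$ and the block matrix $H=(C_{\sigma+i+j}-C_{\sigma+i+j+1})$, with $0\le i,j<l$. Using the pseudoinverse $H^+$, define

$$L_k=\sigma I+G^TH^+G .\tag{14}$$

This is a function of $B^{(1)},\dots,B^{(k+1)}$. It is the classical block Gauss rule for $\sigma=0$ and the Gauss–Radau rule for $\sigma=1$ [11].

We recall why it is an attained lower bound. We have

$$a^TBa=\sigma|a|^2+\max_w\{2w^TA^{\sigma/2}Ea-w^T(I-A)w\}.$$

Restricting $w$ to the range of $A^{\sigma/2}[E,AE,\dots,A^{l-1}E]$ gives $a^TL_ka$, so $L_k\le B$. Let $\Pi$ project onto that range. Put $A^\flat=\Pi A\Pi$ if $\sigma=0$, and $A^\flat=A^{1/2}\Pi A^{1/2}$ if $\sigma=1$. Then $0\le A^\flat\le\|A\|I$, and $(A^\flat)^jE=A^jE$ for $j\le l-1+\sigma$. Taking inner products, with one additional factor $\Pi A\Pi$ when $\sigma=0$, gives the first identity below. Solving the restricted maximization gives the second:

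$$E^T(A^\flat)^jE=C_j\quad(j\le k),\qquad E^T(I-A^\flat)^{-1}E=L_k .\tag{15}$$

In particular, $L_k\ge B^{(k+1)}$.

**Theorem 3:** Fix $p$ and $k$. Let the scores be Gaussian, with $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$.

a) There is a valid statistic that converges in probability to $L_k$ along every sequence of models whose first $k+1$ iterates do not depend on $n$.

b) Consider any sequence of models with $\limsup\|A\|<1$ and $\liminf n^{-1}\dim\ker A>0$. Apply a uniformly random orthogonal transformation, unknown to the algorithm, to the nuisance coordinates. Then every valid statistic satisfies $\Pr\{\hat L\le L_k\}\to1$.

The transformation changes neither $B$ nor $L_k$. It may be omitted for statistics that are invariant under it, as the one in a) is.

*Proof:* a) Form $\hat G,\hat H$ from the $\hat C_j$, and put $\tau=(n^{k-1}/N^k)^{1/4}$. By Lemma 1, both are within $\tau/2$ of their means in operator norm, with probability tending uniformly to $1$. Set

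$$\hat L=\sigma I+\hat G^T(\hat H+\tau I)^{-1}\hat G-\tfrac\tau2I$$

if $\hat H+\tau I>0$, and $\hat L=0$ otherwise. On the event just described,

$$a^T\hat La=(\sigma-\tfrac\tau2)|a|^2+\max_z\{2z^T\hat Ga-z^T(\hat H+\tau I)z\}\le a^TL_ka,$$

because $\tau|z||a|-\tau|z|^2/2\le\tau|a|^2/2$. This proves validity. Taking $z=H^+Ga$ proves convergence.

b) Let $\mathcal K$ be the span of the columns of $E,AE,\dots,A^kE$. Put

$$\mathcal Z=\ker A\cap\mathcal K^\perp,\qquad\mathcal R=(\mathcal K+\mathcal Z)^\perp .$$

Choose $\mathcal K'\subset\mathcal Z$ of the same dimension as $\mathcal K$. Let $O$ be an orthogonal involution that exchanges $\mathcal K$ and $\mathcal K'$ and fixes their orthogonal complement. Define

$$A'=A^\flat+OAO .$$

The first summand has range in $\mathcal K$, and the second vanishes on $\mathcal K$. Thus $0\le A'\le\|A\|I$, and by (15) the CR bound for $A'$ is $L_k$.

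For $j\le k$, the matrices $A^j$ and $A'^j$ have the same compression to $\operatorname{range}(E)\oplus\mathcal R$. On $\operatorname{range}(E)$ this is (15). On $\mathcal R$ it holds because $O$ fixes $\mathcal R$. The cross blocks vanish because both matrices map $\operatorname{range}(E)$ into $\mathcal K$.

Take the orthogonal complement of $\operatorname{range}(E)\oplus\mathcal R$ as the hidden coordinates. Its dimension $m$ is of order $n$. Both $A$ and $A'$ vanish on the orthogonal complement of $\mathcal K'$ in $\mathcal Z$. They are therefore of the form (2), with $r\le2p(k+1)$ and a common orthonormal frame $U$. Rotating the hidden coordinates makes this frame uniform. We show that the two resulting laws of $S$ have total variation $o(1)$.

First compare a uniform frame with the prior (3). Under (3), the frame $\tilde U=U(U^TU)^{-1/2}$ is uniform. By Lemma 2, $\|U^TU-I\|\le\delta:=(mN)^{-1/4}$ with probability tending to $1$. On that event $\Omega(U)-\Omega(\tilde U)$ has rank at most $2r$ and norm $O(\delta)$. The divergence between the corresponding samples is $O(N\delta^2)=o(1)$. So each uniform-frame law is within $o(1)$ of its $\mathbb P_\Gamma$.

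Next consider $S_1$ under a uniform frame. Its rows have covariance $I-X_1$, where $X_1=\tilde UD\tilde U^T$. Let $X_2$ be formed from an independent frame $\tilde U_2$. The likelihood ratio of $S_1$ against white noise has second moment

$$\mathbb E\det(I-X_1X_2)^{-N/2}\le\mathbb E\exp\{CN\|\tilde U^T\tilde U_2\|_F^2\}\le(1-2CNr^2/m)^{-1/2}\to1 .$$

The first inequality uses $\limsup\|D\|<1$. The second follows from Hölder's inequality, since the even moments of a coordinate of a uniform unit vector are at most those of $\mathcal N(0,1/m)$. The same argument applies to $D'$. Hence $v=o(1)$ in Lemma 3.

Take $u=12\sqrt q$. By (5), $\pi_u\to0$. By (8), $\Delta_u=O((N^{k+1}/n^k)^{1/2})\to0$. The two laws therefore have total variation $o(1)$, and a further rotation of all nuisance coordinates cannot increase it. Under $A'$, validity gives $\hat L\le L_k$ with probability tending to $1$. The same must hold under $A$. ∎

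### D. Discussion

1) For $\rho=0.9$, the first three steps have errors $0.503$, $0.275$, and $0.145$. They begin at sample sizes of order $1$, $n^{1/2}$, and $n^{2/3}$. The corresponding iterates $B^{(k+1)}$, used alone, have worst-case errors $\rho^{k+1}=0.81$, $0.729$, and $0.656$.

2) The first bound in (14) is $L_1=(E^TF_YE)^{-1}$, the CR bound with the nuisance parameters known. Under the assumptions of Theorem 3b), therefore, $o(\sqrt n)$ scores cannot certify any penalty for the nuisance parameters.

3) The two bounds in Theorem 2 meet because they involve the same circle. Lemma 1 measures a polynomial on $|\zeta|=\sqrt{n/N}$. For $t$ between $(1-\sqrt q)^2$ and $(1+\sqrt q)^2$, the poles of (9) lie on $|x|=q^{-1/2}$.

4) The lower bounds extend to any class of score distributions containing the Gaussian ones. The upper bounds are proved here only for Gaussian scores. The lower bounds do not apply when products with $F_Y$ can be computed exactly, or when data may be simulated at other parameter values.

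## V. APPLICATION TO EMISSION TOMOGRAPHY

Additional structure can defeat a worst-case limit. This happens for a single pixel in the tomographic example of [1], provided that the image contrast is bounded.

Let the counts $Y_d$ be independent Poisson variables with means $\mu_d=\sum_bP_{db}\theta_b>0$, where $P_{db}\ge0$ and $\sum_dP_{db}=1$. Put $\Theta=\operatorname{diag}(\theta)$. After scaling the complete-data Fisher matrix $\Theta^{-1}$ to $I$, we have

$$F_Y=\Theta^{1/2}P^T\operatorname{diag}(1/\mu)P\,\Theta^{1/2}.$$

**Proposition 1:** Assume $F_Y>0$, $n\ge2$, and $\theta_b\ge1$ for all $b$. Let $p=1$, $\beta=\theta_1/\min_b\theta_b$, and $0<\tau\le1$. From $O(16^k\beta^2\tau^{-2}\ln n)$ Poisson scores one can form $\hat L$ such that $B^{(2k)}-\tau\le\hat L\le B$ with probability at least $1-1/n$.

*Proof:* The matrix $\Theta^{1/2}F_Y\Theta^{-1/2}$ is nonnegative with unit column sums. Hence $\|F_Y^je_1\|_1\le\sqrt\beta$. The vector

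$$w_k=\sum_{j<k}A^je_1=\sum_{i=1}^k\binom ki(-F_Y)^{i-1}e_1$$

therefore has $\ell^1$ norm at most $a=2^k\sqrt\beta$. It also satisfies $2e_1^Tw_k-w_k^TF_Yw_k=B^{(2k)}$.

Component $b$ of the score is $\sum_dc_d(Y_d-\mu_d)$, where $0\le c_d=\sqrt{\theta_b}P_{db}/\mu_d\le1$. Its variance is at most $1$. So is its fourth cumulant $\sum_d\mu_dc_d^4$, and its fourth moment is at most $4$. Entrywise medians of $O(\ln n)$ batch averages, each of size $O(a^4/\tau^2)$, give a matrix $\hat F$ within $\tau/(2a^2)$ of $F_Y$ in every entry, with probability at least $1-1/n$. Take

$$\hat L=\max_{\|w\|_1\le a}\{2e_1^Tw-w^T\hat Fw\}-\tau/2 .$$

Replacing $\hat F$ by $F_Y$ changes the maximum by at most $\tau/2$, and places it between $B^{(2k)}$ and $B$. ∎

This guarantee deteriorates as the image approaches a point source at the pixel of interest.

## VI. CONCLUSION AND FUTURE WORK

When the Fisher matrix is known only through Gaussian scores, linear combinations of the estimated Hero–Fessler iterates attain the limiting minimax error on each step of the staircase. They also attain the optimal exponent when $N$ is a fixed fraction of $n$. For the models in Theorem 3b), no valid lower bound exceeds the quadrature rule formed from the estimable iterates.

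We have not determined the exact error at the transitions $N\asymp n^{1-1/k}$, or the subpolynomial factor in Theorem 2. It also remains open whether the assumption on $\ker A$ can be removed from Theorem 3b).
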